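# Learning with side information: the exchange rate with independent examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the side information model of Kuusela and Ocone, a random training point is labeled together with its images under known maps, giving $k$ labels in all. We determine how many independent examples such an observation can be worth. If the maps preserve the sampling distribution, every algorithm that uses $m$ observations can be replaced by one that uses $O(mk\log k)$ ordinary examples, up to a confidence term, and has at most twice the error. One replacement works for all targets and all invariant distributions, with no assumption on a concept class. The factor $k\log k$ is optimal, so $k$ dependent labels can be worth many more than $k$ independent ones. More precisely, if the error may grow by a factor $\lambda>1$, the exchange rate for the orbits of any invertible aperiodic measure preserving map is of order $k+k\log k/(\sqrt\lambda-1)^2$. For arbitrary maps with non-atomic images we find its exact limit as $\lambda\to\infty$.

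*Keywords:* Learning theory; Probably Approximately Correct learning; Side information; Dependent data; Exponential weights

## 1. Introduction

A Probably Approximately Correct (PAC) learner normally receives labeled points drawn independently from the distribution $P$ on which it will be tested. Kuusela and Ocone [14] let each training point $x$ come with one more label, that of $s(x)$ for a known map $s$, and asked how much this helps. For measure preserving $s$, and error sets that do not overlap their preimages, they showed that the factor $e^{-m\varepsilon}$ in the classical bound becomes $e^{-2m\varepsilon}$, as if the sample had been doubled. They left open what several maps can achieve, and how far side information can reduce the part of the bound that measures the richness of the concept class.

Comparing two upper bounds cannot settle these questions, so we compare the two learning models directly. Let each observation carry $k$ labels. The *exchange rate* $\rho(\lambda)$ is the number of ordinary examples per observation needed to match every learner, on every target, up to a factor $\lambda$ in the error. When the labeled points are $x,s(x),\dots,s^{k-1}(x)$, for an invertible aperiodic measure preserving $s$, we prove that

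$$\rho(\lambda)\asymp k+\frac{k\ln k}{(\sqrt\lambda-1)^2},\qquad \lim_{\lambda\to\infty}\rho(\lambda)=k, \tag{1.1}$$

with absolute constants. The upper bound holds for all measure preserving maps, even if $P$ is unknown. Thus a fixed number of such maps never improves the exponent of a polynomial learning rate, whatever the class. On the other hand, counting labels underestimates their possible value by a factor $\ln k$. If no loss of accuracy is allowed, even one side label has no finite price.

Section 2 gives the definitions. Section 3 proves the upper bound for the expected error, and Section 4 gives its PAC form. The lower bounds are in Section 5. They also show that a bounded density condition is exactly what is needed in place of measure preservation.

To our knowledge no such comparison has been proved before. Statistical work on dependent data mostly bounds the harm done by dependence [7,16]. Kontoyiannis and Lucena [12] give channels for which correlated observations are more informative than independent ones. Random walks [5] and local queries [2] have been studied for their computational benefits, which we do not address. Other forms of extra supervision include label preserving transformations [15] and chains of thought [1,8]. For known $P$ and worst-case error, the covering bounds of Benedek and Itai [3] give a comparison that loses a factor $1/\varepsilon$. The point of (1.1) is that nothing depending on the accuracy or the class is lost.

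Several tools are borrowed. Running a learner on guessed labels appears in [3,9]. Our use of exponential weights follows the PAC-Bayesian method [6,17]. The "first surprise" rule in Lemma 3.4 is the Karp–Luby device for sampling from a union [11], and the coupling in that lemma was suggested by the notion of unique information [4]. The lower bounds combine random codes with one-time pads.

## 2. Preliminary definitions

Let $X$ be a standard Borel space with a probability measure $P$. Let $k\ge2$, let $s_0$ be the identity, and let $s_1,\dots,s_{k-1}:X\to X$ be known measurable maps. Put

$$\Sigma(x)=\{s_0(x),\dots,s_{k-1}(x)\},$$

with the distinct points ordered by first appearance. The model of [14] is $k=2$. Another example takes the $s_j$ to be shifts of a stationary input sequence, so that the labels are successive outputs of a time invariant system.

A target is any measurable $T\subset X$, identified with its indicator. An *example* is a pair $(y,T(y))$ with $y\sim P$. A *block* is a point $x$ together with a labeling of $\Sigma(x)$, and it is *true* if the labels are those of $T$. A *side information learner* receives independent true blocks with $x\sim P$. An *ordinary learner* receives independent examples.

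Learners may be randomized. They are defined on all labelings, and their predictions are jointly measurable in the data, the random seed and the test point. We write $\operatorname{err}(h)=P(h\Delta T)$. The output of a learner $A$ is $h_A$, and its risk is $R(A)=E\operatorname{err}(h_A)$.

For a fixed, known $P$, the exchange rate $\rho(\lambda)$ is the infimum of the numbers $\rho$ with the following property. For each $\eta>0$ and all large $m$, to every side information learner $A$ using $m$ blocks there corresponds an ordinary learner $B$ using at most $\rho m$ examples such that

$$R(B)\le\lambda R(A)+\eta\quad\text{for every target }T.$$

Define

$$\Gamma(U)=\int|\Sigma(x)\cap U|\,P(dx),\qquad K(P)=\inf\{K;\ \Gamma\le KP\}\in[1,\infty].$$

If the maps preserve $P$, then $K(P)\le k$.

We shall need to pass from a point to a random block containing it. Let $K\ge 1$ and let $\Lambda$ be a sub-probability kernel on $X$. Call $P$ *compatible* with $(K,\Lambda)$ if for all measurable $f\ge0$

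$$\int\sum_{y\in\Sigma(x)}f(x,y)\,P(dx)=K\iint f(x,y)\,\Lambda(y,dx)\,P(dy). \tag{2.1}$$

This implies $\Gamma\le KP$.

**Proposition 2.1.** *(a) If $\Gamma\le KP$, then $P$ is compatible with $(K,\Lambda)$ for some $\Lambda$.*

*(b) There is a kernel $\Lambda$, depending only on the maps, such that every $P$ preserved by all the maps is compatible with $(k,\Lambda)$.*

**Proof.** (a) The left side of (2.1) defines a finite measure on $X\times X$ with second marginal $\Gamma$. Disintegrate it over $y$, and multiply the resulting kernel by $K^{-1}d\Gamma/dP\le1$.

(b) For each invariant probability measure $P'$, let $\Lambda_{P'}$ be the kernel from (a) with $K=k$. Densities and disintegrations of kernels have jointly measurable versions [10, Chapter 1], so $\Lambda_{P'}(y,\cdot)$ may be taken measurable in $(P',y)$.

Embed $X$ as a Borel subset of $[0,1]$, and let $\mathcal M(x,\cdot)=k^{-1}\sum_j\delta_{s_j(x)}$. Let $P_x$ be the weak limit of $n^{-1}\sum_{i<n}\mathcal M^i(x,\cdot)$, where this limit exists and is an invariant probability measure on $X$. Put $\Lambda(y,\cdot)=\Lambda_{P_y}(y,\cdot)$, or $0$ if $P_y$ is undefined.

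Now let $P$ be invariant. By Hopf's ergodic theorem [13], $P_x$ is a version of the conditional distribution of $P$ given the $\sigma$-algebra of sets $U$ with $\mathcal M1_U=1_U$ a.e. (Such sets are a.e. invariant under each $s_j$, so almost all these conditional distributions are indeed invariant.) Hence $P=\int P_x\,P(dx)$, and for almost every $x$ we have $P_y=P_x$ for $P_x$-almost every $y$. Thus (2.1) holds for almost every $P_x$, and by integration it holds for $P$. □

*Note:* A *Poisson sample of mean* $\mu$ is an unordered family of independent draws whose number is Poisson with mean $\mu$. We use the usual superposition, thinning and marking properties, and write $+$ for the union of families. The letter $C$ denotes absolute constants, and

$$L=\ln(32k)\le6\ln k.$$

## 3. Bounds on the expected error

The first result replaces any side information learner by an ordinary one. By Proposition 2.1(b), it applies with $K=k$ to all invariant distributions at once.

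**Theorem 3.1.** *Fix $(K,\Lambda)$, $\lambda>1$ and $0<\eta<1$. For every side information learner $A$ using $m$ blocks there is an ordinary learner $B$ using*

$$n\le CK\left(1+\frac{\ln k}{(\sqrt\lambda-1)^2}\right)\left(m+\ln\frac2\eta\right)$$

*examples such that $R(B)\le\lambda(R(A)+\eta)$ for every compatible $P$ and every target $T$.*

The second result has the correct leading constant for large $\lambda$.

**Theorem 3.2.** *For all maps, all $P$ and all $\lambda>1$,*

$$\rho(\lambda)\le K(P)\left(1+\frac{5\sqrt L}{\sqrt\lambda-1}\right)^2.$$

The idea is to guess a sample of blocks, run $A$ on the guess, and use examples to select among the resulting hypotheses. There are two obstacles. First, even with a predictor of error $\varepsilon$ in hand, guessing where it errs costs about $\ln(1/\varepsilon)$ per mistake. Lemma 3.4 lowers this to about $\ln k$ by building blocks around mistakes that were actually observed. Second, a good predictor is the very thing we are trying to construct. Lemma 3.5 resolves this by replacing the blocks a few at a time and taking the predictor from the rest of the data.

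We use the Gibbs inequality: for probability measures $Q,Q^*$ and bounded $F$,

$$-\ln\int e^{-F}dQ\le\int F\,dQ^*+\mathrm{KL}(Q^*\|Q), \tag{3.1}$$

with equality when $dQ^*\propto e^{-F}dQ$.

Let $\nu$ be a probability measure on hypotheses. Formally, all such measures below live on the space of inputs and seeds of one learner. Let $\operatorname{mis}(h,W)$ be the number of mistakes of $h$ on a finite family $W$ of examples. For $a\ge0$ and a parameter $\beta>0$, define

$$\Phi_a(\nu)=-\ln\int e^{-a\operatorname{err}(h)}\nu(dh),\qquad g(\nu,W)=-\ln\int e^{-\beta\operatorname{mis}(h,W)}\nu(dh).$$

Both are nonnegative. Write $\nu|W$ for the probability measure proportional to $e^{-\beta\operatorname{mis}(h,W)}\nu(dh)$.

**Lemma 3.3.** *Fix $\nu$. Let $W$ be a random finite family of correctly labeled points whose mean measure is at most $wP$. Then*

$$E\,\Phi_a(\nu|W)\le\Phi_{a+\beta w}(\nu)-E\,g(\nu,W).$$

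**Proof.** Let $d\pi\propto e^{-(a+\beta w)\operatorname{err}}d\nu$. By (3.1),

$$\Phi_a(\nu|W)+g(\nu,W)=-\ln\int e^{-a\operatorname{err}-\beta\operatorname{mis}}d\nu\le\int(a\operatorname{err}+\beta\operatorname{mis})\,d\pi+\mathrm{KL}(\pi\|\nu).$$

Since $E\operatorname{mis}(h,W)\le w\operatorname{err}(h)$, the right side has mean at most $\Phi_{a+\beta w}(\nu)$. □

Now fix $0<\gamma\le1$ and set

$$\theta=\tfrac12e^{-L/\gamma}\le\gamma/2,\qquad \beta=2\ln(1/\theta)\le3L/\gamma .$$

Given $\nu$, let $q(y,b)=\nu\{h;\ h(y)=b\}$. Call the label $b$ a *surprise* at $y$ if $q(y,b)<\theta$. At most one label at each point is a surprise. A *plain guess* at $y$ is a label drawn from $q(y,\cdot)$, conditioned not to be a surprise.

Let $\Xi$ be a finite family of unlabeled points and $\Upsilon$ a finite family of examples. Let $Q_\nu(\Xi,\Upsilon)$ be the law of the family of blocks produced by the following independent choices.

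(a) For each $x\in\Xi$, toss a fair coin. On heads, output a block at $x$ labeled by plain guesses.

(b) For each point $y$ of $\Upsilon$, draw $x$ from $\Lambda(y,\cdot)$; with the remaining probability do nothing. Toss a fair coin. On heads, output a block at $x$ in which each label is a fair bit with probability $1/k$, and a plain guess otherwise.

This procedure uses neither $P$ nor $T$. For its analysis put $q(y)=q(y,T(y))$ and

$$\ell(y)=-\ln\bigl(q(y)+\theta^2(1-q(y))\bigr)=g\bigl(\nu,\{(y,T(y))\}\bigr),$$

$$\bar\ell=\int\ell\,dP,\qquad \ell^\circ=\int_{\{q\ge\theta\}}\ell\,dP.$$

Let $D(x)=\{y\in\Sigma(x);\ q(y)<\theta\}$. Let $e^{-G(x)}$ be the probability that all guessed labels of a block at $x$ are true, under rule (a) if $D(x)=\emptyset$ and under rule (b) otherwise.

**Lemma 3.4.** *If $P$ is compatible with $(K,\Lambda)$, then*

$$\int\bigl(G(x)+|D(x)|\ln4\bigr)P(dx)\le K(\ell^\circ+\gamma\bar\ell). \tag{3.2}$$

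*Let $\Xi$ be a Poisson sample of unlabeled points of mean $2\mu$. Let $\Upsilon$ consist of the surprises in an independent Poisson sample of examples of mean $K\mu$. Let $Z$ be a Poisson sample of true blocks of mean $\mu$. Then for every bounded measurable $F$,*

$$E\left[-\ln\int e^{-F}dQ_\nu(\Xi,\Upsilon)\right]\le E\,F(Z)+K\mu(\ell^\circ+\gamma\bar\ell). \tag{3.3}$$

**Proof.** *Step* 1: *The cost of a guess.* Since $(1-1/k)^k\ge1/4$,

$$G(x)\le\sum_{y\in\Sigma(x)\setminus D(x)}\ln\frac1{q(y)}+|D(x)|\ln(8k). \tag{3.4}$$

If $q=q(y)\ge\theta$, then $q+\theta^2(1-q)\le q(1+\theta(1-q))$. Hence $\ell(y)\ge(1-\theta)\ln(1/q)$, and so $\ln(1/q)\le(1+\gamma)\ell(y)$. If $q(y)<\theta$, then $\ell(y)\ge\ln(1/(2\theta))=L/\gamma$. Therefore

$$G(x)+|D(x)|\ln4\le\sum_{y\in\Sigma(x)}\bigl(1_{\{q(y)\ge\theta\}}+\gamma\bigr)\ell(y),$$

and (3.2) follows from $\Gamma\le KP$.

*Step* 2: *Coupling.* We define a second law $Q^*$ for the choices in (a) and (b), this time using $T$. Under $Q^*$, every block that is output has its true labels. In (a), the coin is fair if $D(x)=\emptyset$, and shows tails otherwise. In (b), $x$ is drawn as before, and the coin shows heads exactly when $y$ is the first element of $D(x)$.

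Average over $\Xi$ and $\Upsilon$. Rule (a) then outputs a Poisson process of intensity $\mu P$ restricted to $\{D=\emptyset\}$. By (2.1), the pairs $(x,y)$ in (b) form an independent Poisson process of intensity $\mu P(dx)\sum_{y\in D(x)}\delta_y$. So rule (b) outputs a Poisson process of intensity $\mu P$ restricted to $\{D\ne\emptyset\}$. The total output has the law of $Z$.

*Step* 3: *Relative entropy.* Given $\Xi$ and $\Upsilon$, the relative entropy of $Q^*$ with respect to the original choices is a sum over the points. Each forced coin contributes $\ln2$, and each block output at $x$ contributes $G(x)$. Its mean is therefore

$$\mu\int\Bigl(G(x)+\bigl(1_{\{D(x)\neq\emptyset\}}+|D(x)|\bigr)\ln2\Bigr)P(dx).$$

By (3.2) this is at most $K\mu(\ell^\circ+\gamma\bar\ell)$. Apply (3.1) on the space of choices and take expectations. □

The next lemma is the main step.

**Lemma 3.5.** *Let $A'$ be a learner that accepts any finite family of blocks, and let $M>0$. From independent Poisson samples of unlabeled points, of mean $2M$, and of examples, of mean $(1+2\gamma)KM$, one can construct a random measure $\nu$ with the following property. For every compatible $P$, every $T$ and every $a\ge0$,*

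$$E\,\Phi_a(\nu)\le(a+b)\varepsilon,\qquad b=9LKM/\gamma,$$

*where $\varepsilon$ is the risk of $A'$ on a Poisson sample of true blocks of mean $M$.*

**Proof.** *Step* 1: *Construction.* Put $\mu=M/N$ and $w=(1+2\gamma)K\mu$, with the integer $N$ so large that

$$e^{-\mu-w}\ge\frac{1+\gamma}{1+2\gamma}. \tag{3.5}$$

Split the data into independent Poisson samples $\Xi_t,S_t,S_t'$, $1\le t\le N$. The $\Xi_t$ are unlabeled and have mean $2\mu$. The $S_t$ and $S'_t$ are labeled and have means $K\mu$ and $2\gamma K\mu$.

We define measures $\nu_t(z_{t+1},\dots,z_N)$ for all finite families of blocks $z_i$, using only the data with index at most $t$. Let $\nu_0(z_1,\dots,z_N)$ be the law of the output of $A'$ on $z_1+\dots+z_N$. Given $\nu_{t-1}$ and $z_{>t}=(z_{t+1},\dots,z_N)$, abbreviate

$$\nu^z=\nu_{t-1}(z,z_{>t}).$$

Let $\Upsilon_t$ consist of the examples in $S_t$ that are surprises for $\nu^\emptyset$. Let $W_t$ consist of the rest of $S_t$ together with $S'_t$. Set

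$$\nu_t(z_{>t})=\int(\nu^z|W_t)\;Q_{\nu^\emptyset}(\Xi_t,\Upsilon_t)(dz). \tag{3.6}$$

The last measure $\nu=\nu_N$ takes no blocks as arguments.

*Step* 2: *One replacement.* For the analysis only, let $Z_1,\dots,Z_N$ be Poisson samples of true blocks of mean $\mu$, independent of each other and of the data. We claim that

$$E\,\Phi_a(\nu_t(Z_{>t}))\le E\,\Phi_{a+\beta w}(\nu_{t-1}(Z_t,Z_{>t})). \tag{3.7}$$

Condition on $Z_{>t}$ and on the data with index less than $t$. This fixes the map $z\mapsto\nu^z$, and hence the quantities $\ell,\bar\ell,\ell^\circ$ belonging to $\nu^\emptyset$. By Poisson splitting, $\Xi_t,\Upsilon_t,W_t,Z_t$ are conditionally independent.

Apply (3.3), for fixed $W_t$, to $F(z)=\Phi_a(\nu^z|W_t)$, noting that $e^{-\Phi_a(\cdot)}$ is linear in the measure. Then apply Lemma 3.3 for fixed $Z_t$. This gives

$$E\,\Phi_a(\nu_t(Z_{>t}))\le E\,\Phi_{a+\beta w}(\nu^{Z_t})-E\,g(\nu^{Z_t},W_t)+K\mu(\ell^\circ+\gamma\bar\ell).$$

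The process $W_t$ has intensity $K\mu(1_{\{q\ge\theta\}}+2\gamma)P\le wP$. Since $g\ge0$, we may restrict to the event that $Z_t$ is empty and $W_t$ has exactly one point. Thus

$$E\,g(\nu^{Z_t},W_t)\ge e^{-\mu-w}K\mu(\ell^\circ+2\gamma\bar\ell)\ge K\mu(\ell^\circ+\gamma\bar\ell),$$

by (3.5) and $\ell^\circ\le\bar\ell$. The gain from reweighting covers the cost of guessing, however poor $\nu^\emptyset$ may be. This proves (3.7).

*Step* 3: *Iteration.* We have $N\beta w\le b$, and $\Phi_a$ increases with $a$. So (3.7) and Jensen's inequality give

$$E\,\Phi_a(\nu)\le E\,\Phi_{a+b}(\nu_0(Z_1,\dots,Z_N))\le(a+b)\varepsilon.\qquad\square$$

**Proof (of Theorems 3.1 and 3.2).** Let $A'$ run $A$ on $m$ of its blocks, chosen and ordered at random, and return $\emptyset$ if there are fewer than $m$. Then

$$\varepsilon\le R(A)+\Pr\{\mathrm{Poisson}(M)<m\}.$$

Construct $\nu$ by Lemma 3.5. Take $r=\lceil b/(\sqrt\lambda-1)^2\rceil$ further examples, and put $\alpha=\sqrt{b/r}$. Let $\nu^{(j)}$ be $\nu$ reweighted by the first $j$ of them, with $\alpha$ in place of $\beta$. Put $e_j=E\int\operatorname{err}\,d\nu^{(j)}$. Lemma 3.3 with $w=1$, together with $-\ln(1-u)\ge u$, gives

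$$E\,\Phi_{\alpha(r-j-1)}(\nu^{(j+1)})\le E\,\Phi_{\alpha(r-j)}(\nu^{(j)})-(1-e^{-\alpha})e_j .$$

The learner $B$ picks $j$ uniformly from $\{0,\dots,r-1\}$ and draws its hypothesis from $\nu^{(j)}$. Sum over $j$ and use $1/(1-e^{-\alpha})\le1+1/\alpha$. The risk is at most

$$(1+1/\alpha)(\alpha+b/r)\,\varepsilon=(1+\alpha)^2\varepsilon\le\lambda\varepsilon .$$

It remains to fix the sample size. For Theorem 3.1, take $\gamma=1$ and $M=2m+8\ln(2/\eta)$, so that $\varepsilon\le R(A)+\eta/2$. Obtain the unlabeled points by discarding labels. Lemma 3.5 then needs a Poisson number of examples with mean $(3K+2)M$. This number exceeds twice its mean with probability at most $\eta/2$, and in that case $B$ returns $\emptyset$. So $n=\lceil2(3K+2)M\rceil+r$ suffices.

For Theorem 3.2 we may assume $K=K(P)<\infty$. Since $P$ is known, $B$ generates the unlabeled points itself. Put $\xi=3\sqrt L/(\sqrt\lambda-1)$, $\gamma=\min(1,\xi)$ and $M=m+m^{2/3}$. Then $\varepsilon\le R(A)+o(1)$. With probability $1-o(1)$ the number of examples used is

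$$(1+o(1))\,Km\,(1+2\gamma+\xi^2/\gamma),$$

and $1+2\gamma+\xi^2/\gamma\le1+3\xi+\xi^2\le(1+5\xi/3)^2$. The $o(1)$ terms do not depend on $A$ or $T$. □

## 4. PAC bounds

A bound on the risk says little about a learner that fails badly with small probability. The same construction also preserves the confidence of such a learner.

**Theorem 4.1.** *Let $\lambda>1$ and $0<\varepsilon,\delta<1$. For every side information learner $A$ using $m$ blocks there is an ordinary learner $B$ using*

$$n\le Ck\left(1+\frac{\ln k}{(\sqrt\lambda-1)^2}\right)\left(m+\frac1\varepsilon\ln\frac2\delta\right)$$

*examples such that, for every $P$ preserved by the maps and every target $T$,*

$$\Pr\{\operatorname{err}(h_B)>\lambda\varepsilon\}\le\Pr\{\operatorname{err}(h_A)>\varepsilon\}+\delta.$$

**Proof.** See Appendix A. □

**Corollary 4.2.** *Consider any concept class and any family of distributions preserved by the maps. Let $m(\varepsilon,\delta)$ and $n(\varepsilon,\delta)$ be the PAC sample complexities with and without side information. Then*

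$$n(2\varepsilon,2\delta)\le Ck\ln k\left(m(\varepsilon,\delta)+\frac1\varepsilon\ln\frac2\delta\right).$$

The additive term does not involve the class. So whichever measure of richness governs $n(\varepsilon,\delta)$, side information reduces its contribution by at most $O(k\ln k)$, up to the factors of two in the arguments. In the setting of [14] this is an absolute constant.

## 5. Lower bounds

The first lower bound applies to arbitrary maps.

**Theorem 5.1.** *If $\Gamma$ has no atoms, then $\rho(\lambda)\ge K(P)$ for every $\lambda>1$. Consequently $\rho(\lambda)$ is finite if and only if $\Gamma$ has a bounded density with respect to $P$, and*

$$\lim_{\lambda\to\infty}\rho(\lambda)=K(P).$$

The second shows that the logarithm and the dependence on $\lambda$ are both necessary. It covers every invertible aperiodic measure preserving map. It also covers rotation of the circle by $1/k$, whose cases $k=2,3$ are the examples in [14].

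**Theorem 5.2.** *Let $P$ have no atoms, let $s$ be a measure preserving bijection, and let $s_j=s^j$. Assume that $|\Sigma(x)|=k$ with positive probability. For every $\lambda>1$ there are $\varepsilon,\eta_0>0$, with $\varepsilon$ as small as desired, such that for all large $m$ some finite class $\mathscr C$ has these properties.*

*(i) A side information learner using $m$ blocks has risk at most $\varepsilon$, and error at most $\varepsilon$ with probability $1-o(1)$, uniformly over $\mathscr C$.*

*(ii) Every ordinary learner using*

$$n\le10^{-5}\,\frac{mk\ln k}{(\sqrt\lambda-1)^2}$$

*examples has risk at least $\lambda\varepsilon+\eta_0$ on some member of $\mathscr C$.*

*Moreover $K(P)=k$, and (1.1) holds.*

**Proof (of Theorem 5.1).** Fix $0<\rho_0<K(P)$. Choose $U$ with $\Gamma(U)>\rho_0p$, where $p=P(U)$. Since $P\le\Gamma$ has no atoms, we may enlarge $U$ slightly to ensure $p>0$. Choose $\rho_0p<c'<c<\Gamma(U)$, and put $N=\lceil2^{cm}\rceil$.

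Partition $U$ into finitely many cells. Form concepts $T_1,\dots,T_N$ by putting each cell in each concept independently with probability $1/2$. The sets $\Sigma(x_1),\dots,\Sigma(x_m)$ are almost surely disjoint. For a sufficiently fine partition, each of the following has probability at least $1-1/m$:

- the points of these sets that lie in $U$ are in different cells;
- $P(T_i\Delta T_j)>p/3$ for all $i\ne j$.

By the law of large numbers, the blocks contain $(\Gamma(U)+o(1))m$ points of $U$. A union bound shows that the learner returning the first consistent concept fails with probability $o(1)$, averaged over the concepts and a uniformly chosen target. Fix concepts that are $p/3$-separated and for which its average risk is $o(1)$.

An ordinary sample of size $\rho_0m$ has at most $c'm$ points in $U$ with probability $1-o(1)$. Given such points and its seed, a learner has at most $2^{c'm}=o(N)$ possible outputs. Each is within $p/6$ of at most one concept. Its average risk is therefore at least $p/6-o(1)$, and $\rho(\lambda)\ge\rho_0$. The remaining assertions follow from Theorem 3.2. □

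In the next construction the target depends on a long key. Its rare positive labels transmit the key, at about $\ln k$ nats per pair, to a learner who sees them in one block. Seen one at a time, they reveal nothing about it.

**Proof (of Theorem 5.2).** *Step* 1: *A tower.* There is a set $U$ of positive measure for which $U,sU,\dots,s^{k-1}U$ are disjoint. Indeed, take refining finite partitions that separate points. As $V$ runs through their cells, the countably many sets $V\setminus\bigcup_{0<j<k}s^{-j}V$ cover $\{|\Sigma|=k\}$, and any one of positive measure will do. Since $\Gamma(U)=kP(U)$, we have $K(P)=k$.

Shrink $U$ so that $p=P(U)$ is as small as desired and $(k+20\lambda)p\le1$. Put

$$d=\lceil k/4\rceil,\qquad e_0=\frac{2dp}{d+1},\qquad f=(10\lambda-8)e_0,\qquad \tau=\frac{5(\lambda-1)}{10\lambda-8}.$$

Then $e_0\le2p$, $f(1/2-\tau)=e_0$ and $f\tau=5(\lambda-1)e_0$. Choose a set $F$ of measure $f$ outside the tower. For $u\in U$, call the top $2d$ points of its column $u_1,\dots,u_d,u'_1,\dots,u'_d$.

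A block starting in one of the lowest $k-2d+1$ levels contains all these points of its column. Call such a block *useful*. This event has probability $\alpha=(k-2d+1)p\ge kp/4$. Put $N=\lceil(d+1)^{\alpha m/2}\rceil$. Since $d+1\ge\sqrt k$,

$$\ln N\ge\frac{mkp\ln k}{16}. \tag{5.1}$$

*Step* 2: *The concepts.* Let $J$ be a large integer, chosen after $m$. As $P$ has no atoms, there are functions

$$\sigma_1,\dots,\sigma_N:U\to\mathbb Z_{d+1},\qquad \iota:U\to\{1,\dots,J\}$$

that are independent and uniform under $P(\cdot\mid U)$. Likewise choose $b_1,\dots,b_N:F\to\{0,1\}$ and $\iota:F\to\{1,\dots,J\}$, independent and uniform under $P(\cdot\mid F)$. Extend $\iota$ to the tower by making it constant on columns.

A key $w\in\{1,\dots,N\}$, a pad $r\in\mathbb Z_{d+1}^J$ and a vector $\xi\in\{0,1\}^J$ determine a concept:

$$T(u_i)=1_{\{i=r_{\iota(u)}\}},\qquad T(u'_i)=1_{\{i=r_{\iota(u)}+\sigma_w(u)\}},\qquad T(y)=b_w(y)\oplus\xi_{\iota(y)}\quad(y\in F).$$

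Here $1,\dots,d$ are read as the nonzero residues, and $T=0$ elsewhere. Give these parameters the prior in which $w$ and $r$ are uniform and the $\xi_j$ are Bernoulli$(1/2-\tau)$, all independent.

Let $H_w=\{y\in F;\ b_w(y)=1\}$. By the law of large numbers, $P(H_w\Delta T)\to2e_0$ in probability as $J\to\infty$. Put

$$\zeta=\frac{(\lambda-1)e_0}{8\lambda},\qquad \varepsilon=2e_0+\zeta .$$

Let $\mathscr C$ consist of the concepts whose parameters satisfy $P(H_w\Delta T)\le2e_0+\zeta/2$. Its prior probability tends to one as $J\to\infty$.

*Step* 3: *Learning from blocks.* A useful block reveals $r_{\iota(u)}$ and $r_{\iota(u)}+\sigma_w(u)$, and hence $\sigma_w(u)$. There are $(\alpha+o(1))m$ useful blocks, and a wrong key agrees with $t$ of them with probability $(d+1)^{-t}$. So the key is identified with probability $1-o(1)$, uniformly in $T$ and $J$. Returning $H_w$ proves (i).

*Step* 4: *Learning from examples.* Consider $n$ examples and a test point. Except with probability at most $(n+1)^2/J$, those lying in the tower or in $F$ have distinct values of $\iota$. Up to this total variation error, their labels are independent given $w$ and the points. They are Bernoulli$(1/(d+1))$ on the top $2d$ levels. On $F$ they equal $b_w(y)$, flipped with probability $1/2-\tau$. We work in this model.

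Only examples in $F$ carry information on $w$. Each carries at most the relative entropy of Bernoulli$(1/2-\tau)$ with respect to a fair bit, which is at most $4\tau^2$. Hence the mutual information $I$ between $w$ and the sample satisfies

$$I\le4nf\tau^2\le100\,np\,\frac{(\lambda-1)^2}{\lambda}\le400\,np(\sqrt\lambda-1)^2\le0.064\ln N,$$

by (5.1). Let $\pi$ be the posterior of $w$. For large $m$, Fano's inequality gives

$$E\max_w\pi(w)\le\frac{I+\ln2}{\ln N}\le\frac14 .$$

At a test point $y\in F$, the least possible conditional error is $1/2-\tau\,|\sum_w\pi(w)(-1)^{b_w(y)}|$. The bits $b_w(y)$ are fair, independent of each other and independent of the sample. So

$$E\Bigl|\sum_w\pi(w)(-1)^{b_w(y)}\Bigr|\le\Bigl(E\sum_w\pi(w)^2\Bigr)^{1/2}\le\frac12 .$$

The top levels contribute at least $e_0$ to the risk of any learner. The Bayes risk is therefore at least

$$e_0+f\left(\frac12-\frac\tau2\right)=2\lambda e_0+\frac{(\lambda-1)e_0}2=\lambda\varepsilon+\frac{3(\lambda-1)e_0}8 .$$

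Taking $J$ large proves (ii) with $\eta_0=(\lambda-1)e_0/4$. Thus $\rho(\lambda)\ge10^{-5}k\ln k/(\sqrt\lambda-1)^2$. Together with Theorems 3.2 and 5.1 this gives (1.1). □

**Remark 5.3.** In (ii) the error exceeds $\lambda\varepsilon$ with probability at least $\eta_0$. Together with the construction for Theorem 5.1, this shows that the coefficient of $m$ in Theorem 4.1 is also optimal up to an absolute constant.

## 6. Open problems and conclusions

For measure preserving maps, the largest possible value of $k$ jointly observed labels is of order $k\ln k$ independent examples, when the error is allowed to double. It falls to $k$ as the allowed factor grows, and it is unbounded as that factor tends to one. No assumption on overlap, on the Vapnik–Chervonenkis dimension, or on the learning algorithm enters the upper bound. Every lower bound for ordinary learning under invariant distributions therefore yields one for learning with side information.

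Some questions remain. For maps that are not iterates of one bijection, Theorems 3.2 and 5.1 leave a factor $\ln k$ at fixed $\lambda$, and one would like to know which systems of maps attain it. We have not shown that the confidence term in Theorem 4.1 has the best dependence on $k$. The classes in Theorem 5.2 depend on $m$ and are built for the purpose; we do not know whether a familiar geometric class shows the extra logarithm. Finally, our simulation is not computationally efficient, and results such as [2,5] suggest that side information may be worth much more to an efficient learner.

## Appendix A. Proof of Theorem 4.1

**Proof.** Take $K=k$, the kernel of Proposition 2.1(b), and $\gamma=1$. Put $H=2kL$. Then $\beta\le H$, and (3.4) gives

$$G(x)+\ln2\le k\ln(1/\theta)+\ln2\le H.$$

Set

$$\delta'=\delta/8,\qquad u=\ln(1/\delta'),\qquad M=2m+8u,\qquad b=48LkM,$$

$$\zeta=\sqrt\lambda-1,\qquad r=\left\lceil\frac{b+17Hu/\varepsilon}{\zeta^2}\right\rceil,\qquad a_*=\zeta r .$$

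*Step* 1: *A smooth threshold.* Let

$$\varphi(v)=\frac1{1+e^{-(v-v_*)/(8H)}},\qquad v_*=(a_*+b)\varepsilon+8Hu .$$

Since $|\varphi''|\le\varphi'/(8H)$, the derivative $\varphi'$ varies by a factor less than $2$ on any interval of length $5H$. Also $V\mapsto\varphi(-\ln V)$ is convex, because $\varphi''+\varphi'\ge0$.

Let $v_0,v_1$ be real, let $0\le G\le H-\ln2$, and define $v$ by $e^{-v}=(e^{-v_0}+e^{-v_1-G})/2$. We claim that

$$2\varphi(v)\le\varphi(v_0)+\varphi(v_1)+2G\varphi'(v_0). \tag{A.1}$$

If $|v_1-v_0|\le4H$, convexity gives $2\varphi(v)\le\varphi(v_0)+\varphi(v_1+G)$, and $\varphi'\le2\varphi'(v_0)$ on $[v_1,v_1+G]$. Otherwise let $v_-=\min(v_0,v_1)$. Then $v\le v_-+H$, so

$$2(\varphi(v)-\varphi(v_-))\le\varphi(v_-+4H)-\varphi(v_-)\le\varphi(\max(v_0,v_1))-\varphi(v_-).$$

This proves (A.1) in both cases.

*Step* 2: *One replacement.* Define $A'$ as in Section 3, and use the recursion (3.6) with $\mu=M/N$ and two changes. The sample $S_t$ now has mean $2k\mu$, and only its surprises $\Upsilon_t$ are used. The family $W_t$ is an independent Poisson sample of examples of mean $w=8k\mu$. We claim that for all $a\ge0$

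$$E\,\varphi\bigl(\Phi_a(\nu_t(Z_{>t}))\bigr)\le E\,\varphi\bigl(\Phi_{a+2\beta w}(\nu_{t-1}(Z_t,Z_{>t}))\bigr)+O(\mu^2). \tag{A.2}$$

Here and below, the constants in $O(\cdot)$ depend only on $k$.

Condition as in Lemma 3.5. Let $v_0=\Phi_a(\nu^\emptyset)$. Let $v(x)=\Phi_a(\nu^z)$, where $z$ is the single true block at $x$. Let $d\pi\propto e^{-a\operatorname{err}}d\nu^\emptyset$ and $\bar e=\int\operatorname{err}d\pi$. For every measure, the first two derivatives of $\Phi_a$ in $a$ are bounded by one, and for $\nu^\emptyset$ the first equals $\bar e$. So the conditional expectation on the right of (A.2) is

$$\varphi(v_0)+\mu\int\bigl(\varphi(v(x))-\varphi(v_0)\bigr)P(dx)+2\beta w\,\bar e\,\varphi'(v_0)+O(\mu^2). \tag{A.3}$$

On the left, $\Xi_t,\Upsilon_t,W_t$ contain at most one point in total, except with probability $O(\mu^2)$. If they contain none, the value is $\varphi(v_0)$. We bound the mean change caused by one point.

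Suppose the point is in $\Xi_t$ or $\Upsilon_t$. By the convexity in Step 1, we may treat the point $x$ in rule (b) as drawn at random before the mixture is formed. Two kinds of events then occur.

- Rule (a) meets $x$ with $D(x)=\emptyset$, or rule (b) meets $(x,y)$ with $y$ first in $D(x)$. These events have intensity $2\mu P(dx)$. On them $e^{-\Phi_a(\nu_t)}\ge(e^{-v_0}+e^{-v(x)-G(x)})/2$, so (A.1) applies.
- The other events that produce a point $x$ have intensity $2\mu|D(x)|P(dx)$. On them $\Phi_a(\nu_t)\le v_0+\ln2$, so $\varphi$ increases by at most $2\varphi'(v_0)\ln2$.

By (3.2), the two kinds together contribute at most

$$\mu\int\bigl(\varphi(v(x))-\varphi(v_0)\bigr)P(dx)+4k\mu\,\bar\ell\,\varphi'(v_0). \tag{A.4}$$

Suppose instead that $W_t$ is a single example at $y$. Then $\Phi_a(\nu_t)=v_0-\ell(y)+g_y$, where $g_y=g(\pi,W_t)$. Both $\ell(y)$ and $g_y$ lie in $[0,H]$, so $\varphi$ changes by at most $\varphi'(v_0)(2g_y-\ell(y)/2)$. Jensen's inequality gives $\int g_y\,P(dy)\le\beta\bar e$. This case therefore contributes at most

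$$2\beta w\,\bar e\,\varphi'(v_0)-4k\mu\,\bar\ell\,\varphi'(v_0). \tag{A.5}$$

Adding (A.4) and (A.5) and comparing with (A.3) proves (A.2).

*Step* 3: *Iteration.* Choose $N$ so large that the accumulated error $O(M^2/N)$ is at most $\delta'$. We have $2\beta wN\le b$. By (A.2) and convexity, $\nu=\nu_N$ satisfies

$$E\,\varphi(\Phi_{a_*}(\nu))\le E\,\varphi\bigl((a_*+b)\operatorname{err}(h_{A'})\bigr)+\delta'\le\Pr\{\operatorname{err}(h_A)>\varepsilon\}+3\delta'.$$

Here we used $\Pr\{\mathrm{Poisson}(M)<m\}\le\delta'$ and $\varphi((a_*+b)\varepsilon)\le\delta'$. Since $\varphi(v_*+8Hu)\ge1-\delta'$,

$$\Pr\{\Phi_{a_*}(\nu)>(a_*+b)\varepsilon+16Hu\}\le\Pr\{\operatorname{err}(h_A)>\varepsilon\}+4\delta'. \tag{A.6}$$

*Step* 4: *Selection.* Let $W$ consist of $r$ fresh examples, and let $e^\alpha=\sqrt\lambda$. Draw $h_B$ from $\nu$ reweighted by $W$ with parameter $\alpha$. For each fixed $h$,

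$$E\,e^{\alpha\operatorname{mis}(h,W)}\le e^{a_*\operatorname{err}(h)},\qquad E\,e^{-\alpha\operatorname{mis}(h,W)}\le e^{-a_*\operatorname{err}(h)/\sqrt\lambda}.$$

Condition on $\nu$. Put $Y=\int e^{-\alpha\operatorname{mis}}d\nu$, and let $d\pi_*\propto e^{-a_*\operatorname{err}}d\nu$. The definition of $h_B$ and Jensen's inequality give, respectively,

$$E\bigl[Ye^{a_*\operatorname{err}(h_B)/\sqrt\lambda}\bigr]\le1,\qquad E\bigl[e^{-\Phi_{a_*}(\nu)}/Y\bigr]\le E\int e^{\alpha\operatorname{mis}-a_*\operatorname{err}}d\pi_*\le1 .$$

By Markov's inequality, with probability at least $1-2\delta'$,

$$a_*\operatorname{err}(h_B)/\sqrt\lambda\le\Phi_{a_*}(\nu)+2u .$$

Outside the event in (A.6), the right side is at most $(a_*+b)\varepsilon+17Hu\le(1+\zeta)a_*\varepsilon$. Then $\operatorname{err}(h_B)\le\lambda\varepsilon$.

Finally, the construction of $\nu$ needs a Poisson number of examples with mean $(10k+2)M$. Stopping at twice this mean adds at most $\delta'$ to the failure probability. The total added failure probability is at most $7\delta'\le\delta$, and $n=\lceil2(10k+2)M\rceil+r$ satisfies the stated bound. □
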